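# HOW MUCH DOES STABILITY TRANSFER REALLY NEED? A COUNTING PROOF FOR TREATMENT-BENEFIT REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A uniformly accurate estimate of a conditional treatment effect also determines how many persistent groups of beneficiaries there are. Anonymous (2027) state this stability transfer for a fixed threshold, for an estimated capacity threshold, and after overlap trimming. We prove all three statements, with the same bounds and rates, from one counting inequality and Chebyshev's inequality at two points. The proof uses no uniform convergence of empirical distributions, margin condition, tameness, or diagram of homology maps. It also repairs a step in the original argument for exact recovery after trimming. The counting inequality is classical, and the savings come in the passage from it to the full theorem.

## 1 INTRODUCTION

A threshold policy treats everyone whose conditional average treatment effect (CATE) exceeds a cutoff. Anonymous (2027), henceforth *the source*, measure the complexity of such a policy by counting the components of the treated region in which the effect clears the cutoff by a given margin. Their main result says that this count is stable under estimation. It comes in three stages, their Theorem 4, Corollary 5 and Theorem 6. In the last stage the effect, the cutoff and the propensity score are all estimated.

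Earlier work in topology covers the fixed cutoff. The count is the size function of Frosini (1991), studied for vector-valued functions by Cerri et al. (2006). Its perturbation inequality appears in d'Amico et al. (2010) and, in homological form, as the Quadrant Lemma of Cohen-Steiner et al. (2005). The underlying inclusions require no regularity (Bubenik & Scott, 2014), and Bobrowski et al. (2017) use such inclusions to recover the homology of regression level sets.

Earlier work in statistics covers cutoffs defined by probability content. Cadre et al. (2013) and Lei et al. (2011, Theorem 7) study them for density level sets. The latter bound the cutoff error by a function-estimation term plus a sampling term. Locating a sample quantile by testing two fixed points is a textbook device (Serfling, 1980, Section 2.3). We borrow both ideas. The source, which has the only proof of the full theorem known to us, instead estimates the whole coverage curve and then inverts it.

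**Contribution.** First, we bypass the coverage-curve analysis, which is the longest part of the original proof. Second, we absorb the estimated cutoff into the estimated function, so that all six bounds become instances of one inequality. Third, we obtain exact recovery after trimming from the same inequality, avoiding an intermediate claim in the source that can fail. For the fixed-cutoff stage alone, our proof is the classical size-function argument, and we claim no improvement on that argument.

## 2 SETUP

The data are $n$ i.i.d. copies of a covariate vector $X$, a binary treatment and an outcome. Let $\mathcal X$ be the support of $X$. Write $\tau$ for the CATE and $e$ for the propensity score. Their estimates $\hat\tau$ and $\hat e$ may depend on the whole sample. Put $\omega=\min\{e,1-e\}$ and $\hat\omega=\min\{\hat e,1-\hat e\}$, so that $|\hat\omega-\omega|\le|\hat e-e|$.

Fix a capacity $p\in(0,1)$, a trimming level $\varepsilon\in(0,1/2)$, and persistence levels $\lambda,\mu>0$. The coverage curves and capacity thresholds are

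$$\mathcal C(t)=P\{\tau(X)>t\},\qquad t_p=\inf\{t:\mathcal C(t)\le p\},$$

$$\widehat{\mathcal C}(t)=\frac1n\sum_{i=1}^n\mathbf 1\{\hat\tau(X_i)>t\},\qquad \hat t_p=\inf\{t:\widehat{\mathcal C}(t)\le p\}.$$

**Notations.** Absolute values and inequalities of vectors, including strict inequalities, are read in every coordinate. We abbreviate $\{x\in\mathcal X:F(x)>u\}$ to $\{F>u\}$. Counts take values in $\{0,1,\dots,\infty\}$. Components are path components, as in singular homology. For connected components, replace "path" by "connected subset" throughout.

## 3 FRAMEWORK

**Segmentation summaries.** The treatment-benefit regions are $\mathcal S_t=\{\tau>t\}$ and $\mathcal S_{t,z}=\{\tau>t,\ \omega>z\}$. With coefficients in $\mathbb Z/2\mathbb Z$, the source defines

$$\beta_{0,\ell}(t)=\operatorname{rank}\big(\mathcal H_0(\mathcal S_{t+\ell})\to\mathcal H_0(\mathcal S_t)\big),$$

$$\beta_{0,(\ell,\ell')}(t,z)=\operatorname{rank}\big(\mathcal H_0(\mathcal S_{t+\ell,z+\ell'})\to\mathcal H_0(\mathcal S_{t,z})\big).$$

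Hats denote the same objects built from $\hat\tau$ and $\hat\omega$.

**From ranks to points.** For sets $U\supseteq V$, let

$$N(U,V)=\sup\{q:\text{there are $q$ points of $V$, no two joined by a path in $U$}\}.$$

This is the number of components of $U$ that meet $V$. By definition, $\mathcal H_0(U)$ is the vector space generated by the points of $U$, with two points identified when a path joins them. The components of $U$ therefore form a basis, and those meeting $V$ span the image of $\mathcal H_0(V)$. So the rank of that image is $N(U,V)$.

For $F:\mathcal X\to\mathbb R^k$ and $u\le v$, write $N_F(u,v)=N(\{F>u\},\{F>v\})$. Then

$$\beta_{0,\ell}(t)=N_\tau(t,t+\ell),\qquad \beta_{0,(\ell,\ell')}(t,z)=N_{(\tau,\omega)}\big((t,z),(t+\ell,z+\ell')\big).\tag{1}$$

## 4 THEORETICAL DEVELOPMENT

We treat the threshold first and the segment counts second. Every assumption below is among the hypotheses of the corresponding result in the source. Appendix A contains the proofs.

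**Assumption 1** (Effect estimate). *$\|\hat\tau-\tau\|_\infty=O_p(r_n)$, where $0<r_n\to0$.*

### 4.1 The capacity threshold

**Assumption 2** (Mass near the threshold). *$\mathcal C(t_p)=p$, and for some $\eta,\kappa>0$ the variable $\tau(X)$ has a density at least $\kappa$ on $(t_p-\eta,t_p+\eta)$.*

This is the source's Assumption 3 without its upper bound on the density.

**Proposition 1.** *Under Assumption 2, let $\delta\in(0,1)$ and suppose $h=1/(\kappa\sqrt{n\delta})<\eta$. With probability at least $1-\delta/2$,*

$$|\hat t_p-t_p|\le\|\hat\tau-\tau\|_\infty+h.$$

The effect error thus passes to the threshold with constant one. No margin condition is needed, because this error is never converted into probability mass and back.

### 4.2 Stability transfer

Trimming calls for two more assumptions. The second is used only for exact recovery.

**Assumption 3** (Propensity estimate). *For each $\gamma\in(0,1)$ there is a positive sequence $c_n(\gamma)\to0$ with $P\{\|\hat e-e\|_\infty>c_n(\gamma)\}\le\gamma$ for large $n$.*

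**Assumption 4** (Stable trimming). *For $r\in[0,\mu]$ and all relevant $t$, each component of $\mathcal S_{t,\varepsilon}$ contains exactly one component of $\mathcal S_{t,\varepsilon+r}$. The same holds for the estimated regions.*

By Section 3, this is the source's requirement that these inclusions induce isomorphisms on $\mathcal H_0$. The source does not list the relevant thresholds. We use those in $(t_p-\eta,t_p+\eta)$, which it places within its range of interest. We also use $t_p+\lambda$ for the true regions and $\hat t_p+\lambda$ for the estimated ones, as its own proof does.

Given $\delta\in(0,1)$, choose $M>0$ such that $P\{\|\hat\tau-\tau\|_\infty>Mr_n\}\le\delta/4$ for large $n$. Under the respective assumptions, set

$$a_n=Mr_n,\qquad b_n=a_n+\frac1{\kappa\sqrt{n\delta}},\qquad c_n=c_n(\delta/4),\qquad d_n=a_n+b_n.$$

Thus $a_n\asymp r_n$ and $b_n\asymp r_n\vee n^{-1/2}$.

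**Theorem 2** (Stability transfer). *In each part, the conclusions hold jointly with probability at least $1-\delta$ for all large $n$.*

*(i) Under Assumption 1, $\|\hat\tau-\tau\|_\infty\le a_n<\lambda/2$ and, simultaneously for all $t$,*

$$\beta_{0,\lambda+2a_n}(t-a_n)\le\widehat\beta_{0,\lambda}(t)\le\beta_{0,\lambda-2a_n}(t+a_n).$$

*If $t$ is fixed and $(s,\ell)\mapsto\beta_{0,\ell}(s)$ is constant near $(t,\lambda)$, then $\widehat\beta_{0,\lambda}(t)=\beta_{0,\lambda}(t)$.*

*(ii) Under Assumptions 1–2, we also have $|\hat t_p-t_p|\le b_n$, $d_n<\lambda/2$, and*

$$\beta_{0,\lambda+2d_n}(t_p-d_n)\le\widehat\beta_{0,\lambda}(\hat t_p)\le\beta_{0,\lambda-2d_n}(t_p+d_n).$$

*If $(s,\ell)\mapsto\beta_{0,\ell}(s)$ is constant near $(t_p,\lambda)$, then $\widehat\beta_{0,\lambda}(\hat t_p)=\beta_{0,\lambda}(t_p)$.*

*(iii) Under Assumptions 1–3, we also have $\|\hat e-e\|_\infty\le c_n<\mu/2$ and*

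$$\begin{aligned}\beta_{0,(\lambda+2d_n,\,\mu+2c_n)}(t_p-d_n,\varepsilon-c_n)&\le\widehat\beta_{0,(\lambda,\mu)}(\hat t_p,\varepsilon)\\&\le\beta_{0,(\lambda-2d_n,\,\mu-2c_n)}(t_p+d_n,\varepsilon+c_n).\end{aligned}\tag{2}$$

*If Assumption 4 holds and $(s,\ell,\ell')\mapsto\beta_{0,(\ell,\ell')}(s,\varepsilon)$ is constant near $(t_p,\lambda,\mu)$, then*

$$\widehat\beta_{0,(\lambda,0)}(\hat t_p,\varepsilon)=\beta_{0,(\lambda,0)}(t_p,\varepsilon).$$

The three parts are the source's Theorem 4, Corollary 5 and Theorem 6. Our $c_n$ is one valid choice of the sequence that the source calls $c_n(\delta)$. The source works with finite counts, and in that case every other choice works too.

**Corollary 3.** *Under Assumptions 1–3, suppose $\beta_{0,(\lambda,\mu)}(t_p,\varepsilon)<\infty$. Then (2) holds with probability tending to one for arbitrary positive sequences $d_n,c_n\to0$.*

Example 2 in Appendix B shows that finiteness cannot be dropped if $c_n$ is prescribed arbitrarily.

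## 5 COMPARISON OF THE PROOFS

Table 1 lists what each proof needs, including its supporting results.

**Table 1: Ingredients of the two proofs.**

| Step | Source | This note |
|---|---|---|
| Coverage curve | Two lemmas, a three-term decomposition, the Dvoretzky–Kiefer–Wolfowitz inequality | Not needed |
| Threshold | Inversion of the uniform coverage bound | Chebyshev at two points |
| Six bounds | Six inclusion chains and ranks of composite maps | One inequality and symmetry |
| Tameness, margin condition, upper density bound | Assumed | Not needed |

The proofs also differ in the last step. The source concludes from (2) and local constancy that $\widehat\beta_{0,(\lambda,\mu)}(\hat t_p,\varepsilon)=\beta_{0,(\lambda,\mu)}(t_p,\varepsilon)$, and only afterwards invokes Assumption 4. However, the lower bound in (2) involves the trimming level $\varepsilon-c_n$, about which neither hypothesis says anything. In Example 1 the two bounds never meet. We apply the counting inequality at level $\varepsilon+c_n$ instead, so that no level below $\varepsilon$ occurs.

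## 6 DISCUSSION

Stability transfer rests on two monotonicity facts. Raising a function raises its sample quantiles, and shrinking a region cannot create a path between two of its points. Apart from the assumed accuracy of $\hat\tau$ and $\hat e$, the only random quantities to control are two binomial proportions. The source's uniform bound on the coverage curve remains useful for reporting that curve, but the segmentation theorem does not depend on it.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been formally verified.

## REFERENCES

Anonymous. Will our treatment policy really work? Multiscale segmentation of treatment-benefit regions. Submission to the *International Conference on Learning Representations*, 2027.

Omer Bobrowski, Sayan Mukherjee, and Jonathan E. Taylor. Topological consistency via kernel estimation. *Bernoulli*, 23(1):288–328, 2017.

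Peter Bubenik and Jonathan A. Scott. Categorification of persistent homology. *Discrete & Computational Geometry*, 51(3):600–627, 2014.

Benoît Cadre, Bruno Pelletier, and Pierre Pudlo. Estimation of density level sets with a given probability content. *Journal of Nonparametric Statistics*, 25(1):261–272, 2013.

Andrea Cerri, Patrizio Frosini, and Claudia Landi. Stability in multidimensional size theory. arXiv:cs/0608009, 2006.

David Cohen-Steiner, Herbert Edelsbrunner, and John Harer. Stability of persistence diagrams. In *Proceedings of the 21st Symposium on Computational Geometry*, pp. 263–271, 2005.

Michele d'Amico, Patrizio Frosini, and Claudia Landi. Natural pseudo-distance and optimal matching between reduced size functions. *Acta Applicandae Mathematicae*, 109(2):527–554, 2010.

Patrizio Frosini. Measuring shapes by size functions. In *Intelligent Robots and Computer Vision X*, Proceedings of SPIE 1607, pp. 122–133, 1991.

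Jing Lei, James Robins, and Larry Wasserman. Efficient nonparametric conformal prediction regions. arXiv:1111.1418, 2011.

Robert J. Serfling. *Approximation Theorems of Mathematical Statistics*. Wiley, 1980.

## A PROOFS

We begin with the classical perturbation inequality for size functions.

**Lemma 1.** *Let $F,G:\mathcal X\to\mathbb R^k$ satisfy $|F-G|\le\rho$ everywhere, where $\rho\in[0,\infty)^k$, and let $u\le v$. Then*

$$N_F(u-\rho,v+\rho)\le N_G(u,v)\le N_F(u+\rho,v-\rho),$$

*where the second inequality requires $2\rho\le v-u$.*

*Proof of Lemma 1.* A point with $F>v+\rho$ has $G>v$. A path along which $G>u$ has $F>u-\rho$. So any family of points admissible for the left-hand count is admissible for the middle one. The second inequality is the first with $F$ and $G$ exchanged, applied at $(u+\rho,v-\rho)$. □

### A.1 Proof of the result in Section 4.1

*Proof of Proposition 1.* The proportion $\mathcal C_n(t)=n^{-1}\sum_i\mathbf 1\{\tau(X_i)>t\}$ has mean $\mathcal C(t)$ and variance at most $1/(4n)$. Assumption 2 gives $\mathcal C(t_p+h)\le p-\kappa h$ and $\mathcal C(t_p-h)\ge p+\kappa h$. By Chebyshev's inequality, each of the two inequalities

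$$\mathcal C_n(t_p+h)<p<\mathcal C_n(t_p-h)$$

fails with probability at most $1/(4n\kappa^2h^2)=\delta/4$. Suppose both hold, and let $a=\|\hat\tau-\tau\|_\infty$, which we may assume finite. Since $\tau-a\le\hat\tau\le\tau+a$,

$$\widehat{\mathcal C}(t_p+h+a)\le\mathcal C_n(t_p+h)<p<\mathcal C_n(t_p-h)\le\widehat{\mathcal C}(t_p-h-a).$$

As $\widehat{\mathcal C}$ is nonincreasing, $|\hat t_p-t_p|\le a+h$. □

### A.2 Proofs of the results in Section 4.2

*Proof of Theorem 2.* For large $n$, the bounds

$$\|\hat\tau-\tau\|_\infty\le a_n,\qquad|\hat t_p-t_p|\le b_n,\qquad\|\hat e-e\|_\infty\le c_n$$

hold together with probability at least $1-\delta/4-\delta/2-\delta/4=1-\delta$, by Proposition 1 and the choice of sequences. Part (i) needs only the first bound, and part (ii) only the first two. We work on the corresponding event. All the sequences tend to zero, so the stated comparisons with $\lambda/2$ and $\mu/2$ hold for large $n$.

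**The bounds.** By (1), the three displayed pairs of inequalities are Lemma 1 with the following choices.

| Part | $F$ | $G$ | $u$ | $v-u$ | $\rho$ |
|---|---|---|---|---|---|
| (i) | $\tau$ | $\hat\tau$ | $t$ | $\lambda$ | $a_n$ |
| (ii) | $\tau$ | $\hat\tau-\hat t_p+t_p$ | $t_p$ | $\lambda$ | $d_n$ |
| (iii) | $(\tau,\omega)$ | $(\hat\tau-\hat t_p+t_p,\ \hat\omega)$ | $(t_p,\varepsilon)$ | $(\lambda,\mu)$ | $(d_n,c_n)$ |

In (i) and (ii), local constancy makes both outer terms equal to the true count for large $n$. This proves the equalities in those parts.

**Exact recovery after trimming.** For $r\in[0,\mu]$, Assumption 4 gives two rules, valid also with hats:

$$N(\mathcal S_{t,\varepsilon+r},V)=N(\mathcal S_{t,\varepsilon},V)\quad\text{if }V\subseteq\mathcal S_{t,\varepsilon+r},\tag{3}$$

$$N(U,\mathcal S_{t,\varepsilon+r})=N(U,\mathcal S_{t,\varepsilon})\quad\text{if }U\supseteq\mathcal S_{t,\varepsilon}.\tag{4}$$

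Rule (3) holds because distinct components of $\mathcal S_{t,\varepsilon+r}$ stay distinct in $\mathcal S_{t,\varepsilon}$. Rule (4) holds because every component of $\mathcal S_{t,\varepsilon}$ meets $\mathcal S_{t,\varepsilon+r}$.

Take $n$ large enough that $3c_n\le\mu$ and $d_n<\eta$. In row (iii), keep $v=(t_p+\lambda,\varepsilon+\mu)$ and raise $u$ to $(t_p,\varepsilon+c_n)$. Lemma 1 gives

$$\begin{aligned}\beta_{0,(\lambda+2d_n,\,\mu+c_n)}(t_p-d_n,\varepsilon)&\le N\big(\widehat{\mathcal S}_{\hat t_p,\,\varepsilon+c_n},\ \widehat{\mathcal S}_{\hat t_p+\lambda,\,\varepsilon+\mu}\big)\\&\le N\big(\mathcal S_{t_p+d_n,\,\varepsilon+2c_n},\ \mathcal S_{t_p+\lambda-d_n,\,\varepsilon+\mu-c_n}\big).\end{aligned}$$

By (3) and (4), the middle term is $\widehat\beta_{0,(\lambda,0)}(\hat t_p,\varepsilon)$. By (3), the last term is $\beta_{0,(\lambda-2d_n,\,\mu-c_n)}(t_p+d_n,\varepsilon)$. For large $n$, local constancy makes both outer terms equal to $\beta_{0,(\lambda,\mu)}(t_p,\varepsilon)$. By (4), this is $\beta_{0,(\lambda,0)}(t_p,\varepsilon)$. □

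*Proof of Corollary 3.* Take $F,G,u,v$ from row (iii). For $0<\rho<(v-u)/2$, put $L(\rho)=N_F(u-\rho,v+\rho)$ and $R(\rho)=N_F(u+\rho,v-\rho)$. Lemma 1, applied to $F$ and itself, shows that $L$ is nonincreasing, $R$ is nondecreasing, and $L\le N_F(u,v)<\infty$.

Since these are counts, $L$ attains its maximum and $R$ its minimum. Both are therefore constant on some box $0<\rho\le\rho_0$, which contains $(d_n,c_n)$ for large $n$. Assumptions 1 and 3 and Proposition 1 give $|F-G|\le\rho_0$ everywhere with probability tending to one. On that event, Lemma 1 with $\rho_0$ gives (2). □

## B EXAMPLES

Neither example is used in the proofs. In both, $X$ is uniform on $[0,1]$, $\hat\tau(x)=\tau(x)=x$, $p=t_p=1/2$, and $\lambda=\varepsilon=\mu=0.1$.

**Example 1 (the bounds in (2) need not meet).** Let $e=0.1$ on $[0.7,0.8]$ and $e=1/2$ elsewhere. For $s$ near $1/2$ we have $\mathcal S_{s,\varepsilon}=(s,0.7)\cup(0.8,1]$. Hence $\beta_{0,(\ell,\ell')}(s,\varepsilon)=2$ near $(t_p,\lambda,\mu)$.

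With $\hat e=e$, all hypotheses of the source's Theorem 6 hold. Yet $\mathcal S_{s,\varepsilon-c_n}=(s,1]$ is connected, so the bounds in (2) are $1$ and $2$ for all large $n$.

With $\hat e=e+1/n$, the estimated region is connected, and $\widehat\beta_{0,(\lambda,\mu)}(\hat t_p,\varepsilon)=1$ with probability tending to one. So the source's intermediate equality does not follow from local constancy alone. This second estimate violates Assumption 4, so the theorem itself is unaffected.

**Example 2 (with infinite counts, $c_n$ must be chosen).** Let $I_4,I_5,\dots$ be disjoint closed intervals in $(0.7,1)$, ordered from left to right. Put $e=0.1-2^{-k}$ on $I_k$ and $e=1/2$ elsewhere. Toss an independent coin with heads probability $\delta$. Let $\hat e=e+2^{1-n}$ on heads and $\hat e=e$ on tails. Then $c_n=2^{-n}$ bounds the propensity error with probability $1-\delta$.

With this $c_n$ and any positive $d_n\to0$, the lower bound in (2) is $n-2$ for large $n$, since exactly $I_4,\dots,I_n$ are trimmed. On heads, the estimate trims only $I_4,\dots,I_{n-1}$, so its count is at most $n-3$. On tails, its count is zero whenever all $X_i>0.9$. Thus (2) fails with probability at least $\delta+(1-\delta)10^{-n}>\delta$.
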